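# MINIMAX DENSITY ESTIMATION BY POLYNOMIAL EXPONENTIAL FAMILIES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

A density $e^{-V}$ on $\mathbb R^d$ is estimated from $n$ observations. The function $V$ is assumed to be strongly convex, with derivatives of orders $1,\dots,r-1$ that are Lipschitz in the Euclidean norm. The integer $r\ge2$ and the convexity and Lipschitz constants are fixed. For large $d$ and $d^8\le n\le e^{cd}$, the minimax Kullback–Leibler loss, in probability, is shown to have exact order $d\{\log(d/\log n)/\log n\}^r$. Maximum likelihood in a polynomial exponential family attains this order, with a degree that depends only on $n$ and $d$. Consequently, the sample size required over this class for a small fixed error, in relative entropy or total variation, is $\exp\{\Theta(d^{1/r}\log d)\}$.

*Key words and phrases.* Log-density estimation, exponential families, Kullback–Leibler distance, minimax rate, curse of dimensionality, strong log-concavity.

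**1. Introduction.** Suppose that a density is estimated by expanding its logarithm in polynomials and maximizing the likelihood. On an interval, Barron and Sheu (1991) proved that the relative entropy from the true density to this estimator has order $n^{-2r/(2r+1)}$ when the log-density has $r\ge2$ square integrable derivatives. They pointed to three limits of their theory. It requires a bounded log-density, and so excludes densities supported on the whole space. The best degree depends on the unknown smoothness. Finally, product bases in $d$ variables have exponentially many terms, which they regarded as ruling out the method in high dimensions.

We show that for smooth, strongly log-concave densities the same method, with polynomials of bounded total degree, is minimax optimal in high dimensions. The densities considered are $e^{-V}$ with $\nabla^2V\succeq I$ and with $\nabla V,\dots,\nabla^{r-1}V$ Lipschitz in the Euclidean norm, with a fixed constant. For large $d$ and $d^8\le n\le e^{cd}$, the maximum likelihood estimator has loss at most of order

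$$d\left(\frac{\log(d/\log n)}{\log n}\right)^r,$$

and no estimator has a smaller worst-case order. One choice of degree serves for every $r$. The loss is the total relative entropy, so the result also measures the curse of dimensionality for this class. For instance, densities with $I\preceq\nabla^2V\preceq LI$, for fixed $L>1$, can be estimated to small constant error in total variation from $\exp\{C\sqrt d\log d\}$ observations, and not from $\exp\{c\sqrt d\log d\}$.

In fixed dimension, log-density estimation and its minimax theory are treated by Stone (1990) and Yang and Barron (1999). Janofsky (2015) allows growing dimension for exponential series estimators by assuming a sparse pairwise graphical model. No such structure is assumed here. Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019) study general log-concave densities, with constants that depend on $d$.

The closest statistical result known to us is that of Bizeul and Klartag (2025). They obtain the minimax rate $\log d/\log n$ for Lipschitz regression under Gaussian and certain other log-concave designs, over a range of subexponential sample sizes. An earlier subexponential phenomenon, for learning convex sets under Gaussian measure, is in Klivans, O'Donnell and Servedio (2008). Density estimation presents two further difficulties. A polynomial close to $\log p$ in $L_2(p)$ need not have an integrable exponential, and the alternatives in a lower bound must satisfy convexity and derivative constraints at every point.

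Several tools are taken from earlier work. The first-order, dimension-free Jackson inequality for strongly log-concave measures is due to Bizeul (2026), following an announcement of joint work with Klartag. A heat-flow proof also appears in Appendix H of the preprint arXiv:2612.27425. Lemma 2 and the case $j=1$ of Lemma 3 below belong to that work and rest on identities of Klartag and Putterman (2021). We include proofs for completeness. Lemma 1 applies the variational likelihood bound for diffusion models [Song, Durkan, Murray and Ermon (2021)] to polynomial vector fields. It is closely related to the moment formulas for entropy of Alghamdi and Calmon (2021).

Section 2 contains the results. Sections 3, 4 and 5 develop the approximation tools, and Section 6 proves the upper bounds. The lower bound is proved in Section 7, using a construction verified in Section 8. An example is given in Section 9.

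**2. Formulation and discussion of results.** Let $X_1,\dots,X_n$ be independent with density $p$ on $\mathbb R^d$. Write

$$D(p\|q)=\int p\log\frac pq,\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .$$

Recall that $H^2\le D$ and $H^2\le\int|p-q|\le\sqrt{2D}$.

For a vector or tensor $T$, let $|T|$ be the square root of the sum of squares of its entries. For a symmetric tensor put $\|T\|_*=\sup_{|\theta|=1}|T\theta|$, where $T\theta$ is the contraction of $T$ with $\theta$ in one index. Then $|T|^2\le d\|T\|_*^2$.

Given an integer $r\ge2$ and $L>1$, let $\mathcal C_r(L)$ be the class of densities $p=e^{-V}$ with $V\in C^r(\mathbb R^d)$ and

$$\nabla^2V(x)\succeq I,\qquad \|\nabla^jV(x)\|_*\le L\quad\text{for all }x\text{ and }2\le j\le r. \tag{2.1}$$

The second condition says that $\nabla^{j-1}V$ is $L$-Lipschitz for the norm $|\cdot|$. For $r=2$, (2.1) reads $I\preceq\nabla^2V\preceq LI$.

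Let $S_k$ be the space of polynomials of total degree at most $k$, and let $\mathcal E_k$ be the family of probability densities $e^g$ with $g\in S_k$. The maximum likelihood estimator in $\mathcal E_k$ is denoted by $\hat p_{n,k}$. Its coefficients are neither bounded nor penalized. Set

$$k_n=\frac{\log n}{\log(d/\log n)} .$$

THEOREM 1. *There is an absolute constant $c_0>0$ with the following property. For every integer $r\ge2$ and every $L>1$ there are positive constants $c$, $C$ and $d_0$ such that, whenever $d\ge d_0$ and $d^8\le n\le e^{c_0d}$:*

(a) *For every $p\in\mathcal C_r(L)$, with probability at least $1-n^{-1/4}$, the maximum likelihood estimator $\hat p$ of degree $2\lfloor k_n/8\rfloor$ exists and satisfies*

$$D(p\|\hat p)\le C\,d\,k_n^{-r}. \tag{2.2}$$

(b) *For every density estimator $\hat q$ there is a $p\in\mathcal C_r(L)$ for which, with probability at least $1/2$,*

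$$D(p\|\hat q)\ge c\,d\,k_n^{-r}\qquad\text{and}\qquad H^2(p,\hat q)\ge c\min\{1,\,d\,k_n^{-r}\}. \tag{2.3}$$

COROLLARY. *Fix $r$, $L$ and $0<\epsilon<c$, with $c$ as in Theorem 1. Let $n^*(d)$ be the least sample size at which some estimator satisfies $D(p\|\hat q)\le\epsilon$ with probability at least $3/4$ for every $p\in\mathcal C_r(L)$. Then $\log n^*(d)$ has exact order $d^{1/r}\log d$ as $d\to\infty$. The same holds with $\int|p-\hat q|$ in place of $D(p\|\hat q)$.*

Indeed, if $\log n\sim b\,d^{1/r}\log d$, then $dk_n^{-r}\to\{(1-1/r)/b\}^r$. Apply (a) with $b$ large and (b) with $b=1/4$. The lower bound extends to smaller samples because an estimator may ignore observations.

REMARK 1. The estimator in (a) uses neither $r$ nor $L$. It is also affine equivariant, so (2.2) holds for every invertible affine image of a member of $\mathcal C_r(L)$.

REMARK 2. If $\log n\le d^{1-\gamma}$ for a fixed $\gamma>0$, the rate is $d(\log d/\log n)^r$. In data compression terms, the best redundancy per coordinate of a code trained on $n$ examples then has order $(\log d/\log n)^r$.

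REMARK 3. Theorem 1 does not cover the classical regime of fixed $d$ and $n\to\infty$. We make no claim about the cost of computing $\hat p$ or about the best dependence of the constants on $r$ and $L$.

Part (a) follows from separate bounds on approximation error and estimation error, both valid in every dimension.

THEOREM 2. *There is a constant $C$, depending only on $r$ and $L$, such that for all $d\ge1$, $k\ge1$ and $p\in\mathcal C_r(L)$,*

$$\inf_{q\in\mathcal E_{2k}}D(p\|q)\le C\,d\,k^{-r}. \tag{2.4}$$

For the estimation error we use the following known fact [Bourgain (1991), Carbery and Wright (2001); see Bizeul and Klartag (2025), Proposition 2.3]. There is an absolute constant $A\ge1$ such that, for every log-concave density $p$,

$$\|g\|_{L_2(p)}\le A^k\|g\|_{L_1(p)}\qquad\text{for all }g\in S_k. \tag{2.5}$$

THEOREM 3. *Let $p$ be a log-concave density, let $k\ge2$ and $m=\binom{d+k}{k}$, and let $\mathcal K\ge1$ satisfy $\eta^2:=\mathcal KA^{2k}m/n\le1/64$. With probability at least $1-1/\mathcal K$, the estimator $\hat p_{n,k}$ exists and*

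$$D(p\|\hat p_{n,k})\le2\inf_{q\in\mathcal E_k}D(p\|q)+43\,\eta^2. \tag{2.6}$$

REMARK 4. The general theorem of Barron and Sheu (1991) involves the uniform error of approximation of $\log p$ and the ratio of the $L_\infty$ and $L_2$ norms on the approximating space. The ratio is infinite here, and in general so is the error. Lemma 1 takes the place of the first quantity, and (2.5) takes the place of the second.

**3. Score bounds on relative entropy.** In Sections 3 to 5, $X$ has density $p=e^{-V}$ with $V\in C^2$ and $\nabla^2V\succeq I$. Let $B_s$ be an independent standard Brownian motion, $\varphi_s$ its density at time $s$, and $Y_s=X+B_s$. For any density $q$ write $q_s=q*\varphi_s$, and put $p_s=e^{-V_s}$.

Given $Y_s=y$, the negative log-density of $X$ has Hessian at least $(1+1/s)I$. The inequality of Brascamp and Lieb (1976) therefore gives

$$\operatorname{Var}(f(X)\mid Y_s=y)\le\frac s{1+s}\,E(|\nabla f(X)|^2\mid Y_s=y). \tag{3.1}$$

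Since $\nabla^2V_s(y)=I/s-\operatorname{Cov}(X\mid Y_s=y)/s^2$, it follows that

$$\nabla^2V_s\succeq I/(1+s). \tag{3.2}$$

Let $e_k(s)$ be the distance in $L_2(p_s)$ from $\nabla V_s$ to the vector fields with components in $S_k$.

LEMMA 1. *For $p\in\mathcal C_r(L)$ and $k\ge1$,*

$$\inf_{q\in\mathcal E_{2k}}D(p\|q)\le\frac12\int_0^\infty e_k(s)^2\,ds .$$

PROOF. Let $v_s$ be the field attaining $e_k(s)$. It solves the normal equations $\int v_s\cdot w\,p_s=\int(\operatorname{div}w)\,p_s$ for all fields $w$ with components in $S_k$. Its coefficients are therefore continuous in $s\ge0$. For $T>0$ define

$$g(x)=E\log\varphi_T(x+B_T)+\frac12\int_0^TE\big[(2\operatorname{div}v_s-|v_s|^2)(x+B_s)\big]\,ds .$$

Then $g\in S_{2k}$.

Let $q$ be a bounded density with finite moments of all orders. De Bruijn's identity [Stam (1959), Barron (1986)] states that

$$\int q\log q-\int q_T\log q_T=\frac12\int_0^T\!\!\int|\nabla\log q_s|^2q_s\,ds .$$

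Combining this with $\int(\operatorname{div}v_s)q_s=-\int v_s\cdot\nabla q_s$ yields

$$\int q(\log q-g)=D(q_T\|\varphi_T)+\frac12\int_0^T\!\!\int|\nabla\log q_s+v_s|^2q_s\,ds. \tag{3.3}$$

First take $q$ proportional to $e^g$ on a ball and zero outside it. The right side of (3.3) is nonnegative, so the integral of $e^g$ over the ball is at most 1. Hence $\int e^g\le1$.

Now take $q=p$. Normalizing $e^g$ can only decrease the left side of (3.3), and $D(p_T\|\varphi_T)\le E|X|^2/(2T)$ by convexity. The lemma follows on letting $T\to\infty$. □

**4. Polynomial approximation.** In this section $\|\cdot\|$ denotes the $L_2$ norm of a random variable, and $\|F\|$ means $\|F(X)\|$. For a function $F$ put $F_s(y)=E(F(X)\mid Y_s=y)$.

LEMMA 2. *If $F$ has polynomial growth and is orthogonal to $S_k$ in $L_2(p)$, then*

$$\|F_s(Y_s)\|^2\le(1+s)^{-(k+1)}\|F\|^2 .$$

PROOF. We may assume that $EX=0$ and $F\ne0$. Put $N(s)=\int F_s^2p_s$ and $J(s)=\int|\nabla F_s|^2p_s$. Gaussian convolution is injective, so $N(s)>0$.

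Let $\mathcal L_s=\Delta-\nabla V_s\cdot\nabla$. Klartag and Putterman (2021), Proposition 2.3 and equations (32) and (33), prove that

$$N'=-J,\qquad J'=-\int(\mathcal L_sF_s)^2p_s-\int\nabla F_s\cdot(\nabla^2V_s)\nabla F_s\,p_s .$$

Their hypothesis is that $|F|\sqrt p$ decays faster than every exponential, which holds here. Since $J=-\int F_s(\mathcal L_sF_s)p_s$, the Cauchy–Schwarz inequality and (3.2) give $J'\le-J^2/N-J/(1+s)$. Consequently

$$R(s)=(1+s)J(s)/N(s)=-(1+s)(\log N)'(s)$$

is nonincreasing.

Next consider large $s$. By Jensen's inequality, $p_s\ge\varphi_s\exp\{-E|X|^2/(2s)\}$. If $X'$ is an independent copy of $X$, it follows that

$$N(s)\le e^{E|X|^2/(2s)}\int\frac{(F_sp_s)^2}{\varphi_s}=e^{E|X|^2/(2s)}\,E\big[F(X)F(X')e^{X\cdot X'/s}\big].$$

In the expansion of the last exponential, the terms of degree at most $k$ contribute nothing, by orthogonality. Since $Ee^{t|X|^2}<\infty$ for $t<1/2$, we obtain $N(s)=O(s^{-k-1})$.

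If $R(s_1)<k+1$ for some $s_1$, monotonicity of $R$ would bound $N(s)$ below by a positive multiple of $(1+s)^{-R(s_1)}$ for $s\ge s_1$. This is a contradiction. Thus $R\ge k+1$ everywhere. Integrate this inequality and use $N(s)\le\|F\|^2$ as $s\downarrow0$. □

LEMMA 3. *Let $k\ge j\ge1$, and let $G\in C^j$ have bounded $\nabla^jG$. Then*

$$\inf_{g\in S_k}\|G-g\|^2\le C_j\,k^{-j}\,E|\nabla^jG(X)|^2,$$

*where $C_j$ depends only on $j$. If the hypothesis $\nabla^2V\succeq I$ is replaced by $\nabla^2V\succeq I/\sigma$, the bound is multiplied by $\sigma^j$.*

PROOF. The last assertion follows by scaling. Let $\mathrm{He}_i(z;s)$ be the Hermite tensor $\nabla_\lambda^i\exp\{\lambda\cdot z-s|\lambda|^2/2\}$ at $\lambda=0$. The process $\mathrm{He}_i(B_s;s)$ is a martingale. For symmetric $T$ and coordinate vectors $e_l$,

$$\partial_{z_l}\langle T,\mathrm{He}_i\rangle=i\langle Te_l,\mathrm{He}_{i-1}\rangle,\qquad E\langle T,\mathrm{He}_i(B_s;s)\rangle^2=i!\,s^i|T|^2. \tag{4.1}$$

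Define

$$\Psi_s(x,y)=\sum_{i=0}^{j-1}\frac1{i!}\big\langle\nabla^iG(x),\mathrm{He}_i(y-x;s)\big\rangle .$$

Then $M_s=\Psi_s(X,Y_s)$ is a martingale with $M_0=G(X)$. By (4.1), the derivative in $x$ telescopes:

$$\partial_{x_l}\Psi_s(x,y)=\frac1{(j-1)!}\big\langle\partial_l\nabla^{j-1}G(x),\mathrm{He}_{j-1}(y-x;s)\big\rangle .$$

Put $g_s(Y_s)=E(M_s\mid Y_s)$, $U_s=M_s-g_s(Y_s)$ and $\Gamma^2=E|\nabla^jG(X)|^2$. From (3.1) and (4.1),

$$\|U_s\|\le s^{j/2}\,\Gamma. \tag{4.2}$$

Let $F$ be $G$ minus its projection onto $S_k$, and set $b(s)=E[F(X)g_s(Y_s)]$. Since $E[F(X)M_s]=\|F\|^2$, (4.2) shows that $b(s)\to\|F\|^2$ as $s\to0$. As $s\to\infty$ we have $\|M_s\|=O(s^{(j-1)/2})$, so Lemma 2 shows that $b(s)\to0$.

The martingale property gives

$$g_s(Y_s)-E(g_{2s}(Y_{2s})\mid Y_s)=E(U_{2s}\mid Y_s).$$

By the Markov property, $b(s)-b(2s)=E[F_s(Y_s)U_{2s}]$. Hence

$$|b(s)-b(2s)|\le(1+s)^{-(k+1)/2}(2s)^{j/2}\,\|F\|\,\Gamma .$$

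Sum over $s=2^l/(k+1)$, $l\in\mathbb Z$. Bernoulli's inequality gives $(1+s)^{k+1}\ge(1+2^l/(j+1))^{j+1}$, and so

$$\|F\|\le\Gamma\Big(\frac2{k+1}\Big)^{j/2}\sum_{l\in\mathbb Z}2^{lj/2}\Big(1+\frac{2^l}{j+1}\Big)^{-(j+1)/2}.$$

The series converges and depends only on $j$. □

**5. Bounds along the heat flow.** To apply Lemma 3 to $\nabla V_s$, we need bounds of order $d$ on the squared norms of its derivatives. These derivatives are tensors of joint cumulants. The next lemma is a standard iteration of the Poincaré inequality [compare Adamczak and Wolff (2015)].

LEMMA 4. *Let $U$ and $W$ be random vectors with finite moments of all orders. Suppose that $\operatorname{Var}f(W)\le\lambda E|\nabla f(W)|^2$ for every polynomial $f$. Then the joint cumulant tensor of $U$ and $i\ge1$ copies of $W$ satisfies*

$$|\operatorname{cum}(U,W,\dots,W)|^2\le(i!)^2\lambda^i\,E|U-EU|^2 .$$

PROOF. By summing over components, we may take $U$ scalar. Let $Q_i(w)$ be the tensor $\nabla_z^i\{e^{z\cdot w}/Ee^{z\cdot W}\}$ at $z=0$, computed as a formal power series. The cumulant tensor equals $E[UQ_i(W)]$, and $EQ_i(W)=0$ for $i\ge1$.

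For symmetric $T$ we have $\partial_{w_l}\langle T,Q_i\rangle=i\langle Te_l,Q_{i-1}\rangle$. Induction on $i$ therefore gives $E\langle T,Q_i(W)\rangle^2\le(i!)^2\lambda^i|T|^2$. Apply the Cauchy–Schwarz inequality and take the supremum over $|T|=1$. □

LEMMA 5. *For $p\in\mathcal C_r(L)$ there is a constant $C$, depending only on $r$ and $L$, such that at every point*

$$|\nabla^rV_s|^2\le Cd,\qquad|\nabla^{r+2}V_s|^2\le Cd\,s^{-2}\qquad(0<s\le1), \tag{5.1}$$

$$|\nabla^{r+2}V_s|^2\le Cd\,s^{-2r-4}\qquad(s\ge1). \tag{5.2}$$

PROOF. Fix $y$, and take all expectations and cumulants conditionally on $Y_s=y$. From $p_s(y+a+b)=\int e^{-V(x+a)}\varphi_s(y+b-x)\,dx$ we obtain

$$V_s(y+a+b)=V_s(y)+\frac{2b\cdot y+|b|^2}{2s}-\log E\exp\Big\{V(X)-V(X+a)+\frac{b\cdot X}s\Big\}. \tag{5.3}$$

Differentiate $r$ times in $a$ and $N$ times in $b$ at the origin, where $N$ is 0 or 2. Condition (2.1) justifies differentiation under the integral. This expresses $\nabla^{r+N}V_s(y)$ as a sum over the partitions of $\{1,\dots,r\}$. Up to sign and the order of indices, a partition with block sizes $j_1,\dots,j_l$ contributes

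$$s^{-N}\operatorname{cum}\big(\nabla^{j_1}V(X),\dots,\nabla^{j_l}V(X),X,\dots,X\big), \tag{5.4}$$

with $N$ copies of $X$.

When $l=1$ and $N=0$, this term is $E\nabla^rV(X)$, whose squared norm is at most $L^2d$. In every other case apply Lemma 4 with

$$U=\nabla^{j_1}V(X),\qquad W=\big(X,\nabla V(X),\dots,\nabla^{r-1}V(X)\big).$$

Every argument of (5.4) after the first is a subvector of $W$. Since $W$ is a $\sqrt rL$-Lipschitz function of $X$, (3.1) allows $\lambda=rL^2s$. Also $E|U-EU|^2\le L^2d$, by (2.1) if $j_1\ge2$ and by (3.1) if $j_1=1$. The squared norm of (5.4) is thus at most $Cd\,s^{-2N}s^{l-1+N}$. For $s\le1$ this is at most $Cd\,s^{-N}$, which proves (5.1).

Differentiating (5.3) only in $b$ gives $\nabla^{r+2}V_s=-s^{-r-2}\operatorname{cum}(X,\dots,X)$. Lemma 4 with $U=W=X$, $\lambda=1$ and $E|X-EX|^2\le d$ proves (5.2). □

**6. Proof of the upper bounds.**

PROOF OF THEOREM 2. First let $k\ge r+1$. Apply Lemma 3 to each component of $\nabla V_s$ under the density $p_s$. By (3.2) we may take $\sigma=1+s$. With $j=r-1$ and with $j=r+1$, Lemma 5 gives respectively

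$$e_k(s)^2\le Cd\,k^{-(r-1)}\quad(0<s\le1),\qquad e_k(s)^2\le Cd\,k^{-(r+1)}s^{-2}\quad(s>0).$$

Use the first bound for $s\le1/k$ and the second for $s>1/k$. Then $\int_0^\infty e_k(s)^2ds\le2Cd\,k^{-r}$, and Lemma 1 gives (2.4).

For $k\le r$ a normal density suffices. From $\int e^{-V}=1$ and $\nabla^2V\preceq LI$ we get $\min V\ge(d/2)\log(2\pi/L)$. Also $E|X-EX|^2\le d$. The normal density $q$ with mean $EX$ and covariance $I$ therefore satisfies $D(p\|q)\le(d/2)(1+\log L)$. □

PROOF OF THEOREM 3. Write $P_n$ and $P$ for empirical and true expectations. Let $1,\phi_1,\dots,\phi_{m-1}$ be an orthonormal basis of $S_k$ in $L_2(p)$. By Markov's inequality, $\sum_j(P_n\phi_j)^2\le\mathcal Km/n$ with probability at least $1-1/\mathcal K$. On this event, (2.5) gives

$$|(P_n-P)g|\le\eta\|g\|_{L_1(p)}\qquad\text{for all }g\in S_k. \tag{6.1}$$

Let $\mathcal G=\{g\in S_k:\int e^g\le1\}$, which is closed by Fatou's lemma. For $g\in\mathcal G$ put $z=g-\log p$ and $D_g=-Pz$. Since $z_+^2/2\le e^z-1-z$ and $Pe^z\le1$, we have $Pz_+^2\le2D_g$. Therefore

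$$\|g-\log p\|_{L_1(p)}=D_g+2Pz_+\le D_g+2\sqrt{2D_g}. \tag{6.2}$$

Fix $f\in\mathcal G$, and suppose that $g\in\mathcal G$ satisfies $P_ng\ge P_nf$. By (6.1), (6.2) and $\eta\le1/8$,

$$\begin{aligned}D_g-D_f&\le(P_n-P)(g-f)\\&\le\eta\big(D_g+D_f+2\sqrt{2D_g}+2\sqrt{2D_f}\big)\\&\le\tfrac14(D_g+D_f)+32\eta^2 .\end{aligned}$$

Thus $D_g\le\frac53D_f+43\eta^2$.

By (6.2), the set of such $g$ is bounded, and hence compact. So $P_ng$ attains its maximum over $\mathcal G$. A maximizer has $\int e^g=1$, since otherwise a positive constant could be added to it. It is therefore the logarithm of a maximum likelihood estimator. The bound on $D_g$ holds for it with every $f\in\mathcal G$, which gives (2.6). □

PROOF OF THEOREM 1(a). Put $\beta=d/\log n$, so that $\beta\ge1/c_0$ and $k_n=\log n/\log\beta$. Choose $c_0\le1/256$ so small that $8eA^2\log\beta\le\beta$ for all $\beta\ge1/c_0$.

Since $n\ge d^8$ we have $k_n\ge8$. Hence $k=\lfloor k_n/8\rfloor$ is at least $k_n/16$. Also $2k\le d$, so $m=\binom{d+2k}{2k}\le(ed/k)^{2k}$. The function $t\log(eA^2d/t)$ is increasing for $t\le d$, and therefore

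$$\log(A^{4k}m)\le2k\log\frac{eA^2d}k\le\frac{\log n}{4\log\beta}\log(8eA^2\beta\log\beta)\le\frac12\log n .$$

Apply Theorem 3 with degree $2k$ and $\mathcal K=n^{1/4}$, so that $\eta^2\le n^{-1/4}$. Together with Theorem 2 it gives

$$D(p\|\hat p)\le Cdk_n^{-r}+43n^{-1/4}.$$

The second term is absorbed in the first because $k_n\le\log n$. □

**7. Proof of the lower bound.** We first describe a random density for which the posterior distribution is explicit. It does not satisfy (2.1), but Lemma 6 supplies an exponentially close density that does after a dilation.

Write points of $\mathbb R^d$ as $(x,y)$, with $x$ of dimension $d_1=\lceil d/2\rceil$ and $y$ of dimension $d_2=\lfloor d/2\rfloor$. Let $\varphi$ denote the standard normal density in any dimension. For a constant $\varepsilon\in(0,1)$ to be chosen, set

$$\ell=128k_n,\qquad\rho^2=d/\ell,\qquad s=1/\ell,\qquad a=\varepsilon\ell^{-r/2}. \tag{7.1}$$

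Note that $1\le\ell\le d$.

Let $\mu^0:\mathbb R^{d_1}\to\mathbb R^{d_2}$ have independent components, each a smooth centered Gaussian field with covariance $a^2\exp\{-|x-x'|^2/(2\rho^2)\}$. Put $\mu=\mu^0*\varphi_s$. The components of $\mu$ have covariance $a_1^2\exp\{-|x-x'|^2/(2\rho_1^2)\}$, where

$$a_1^2=a^2(1+2/d)^{-d_1/2}\in[a^2/e,\,a^2],\qquad\rho_1^2=\rho^2(1+2/d)\le2\rho^2 .$$

Define the random density

$$\pi_\mu(x,y)=\varphi(x)\,\varphi(y-\mu(x)).$$

LEMMA 6. *If $\varepsilon$ is small enough and $d$ is large enough, both depending only on $r$ and $L$, there is a density $p$, determined by $\mu^0$, with the following properties. A fixed nonrandom dilation of $p$ always belongs to $\mathcal C_r(L)$, and*

$$E\int|p-\pi_\mu|\le e^{-d/5}. \tag{7.2}$$

The proof is given in Section 8. The next lemma shows that $n$ exact evaluations of $\mu$ leave a fixed fraction of its variance at a new point unexplained. All limits below are as $d\to\infty$, uniformly in $n$ in the stated range and in the estimator.

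LEMMA 7. *Let $x_0,\dots,x_n$ be independent standard normal vectors, independent of $\mu$. There is an event $\mathcal A$, determined by these vectors and with probability tending to 1, on which the following holds. Conditionally on $x_0,\dots,x_n$ and $\mu(x_1),\dots,\mu(x_n)$, the vector $\mu(x_0)$ is normal with covariance $\tau^2I$, where $\tau^2\ge a^2/6$.*

PROOF. Let $t=4\beta^{-1/2}$, where $\beta=d/\log n\ge256$. Let $\mathcal A$ be the event that $|x_i|^2\ge d/4$ for all $i$ and that the cosine of the angle between any two of the vectors is at most $t$ in absolute value. The usual chi-squared and spherical cap bounds give

$$\Pr(\mathcal A^c)\le(n+1)e^{-d/32}+n(n+1)e^{-d_1t^2/2}\le(n+1)e^{-d/32}+2n^{-2},$$

which tends to 0.

The correlation function of a component of $\mu$ is

$$\sum_{j\ge0}e^{-(|x|^2+|x'|^2)/(2\rho_1^2)}\,\frac{(x\cdot x'/\rho_1^2)^j}{j!},$$

and each term is a positive semidefinite kernel. Retain only the terms with $j\ge8k_n$, and consider the resulting matrix at $x_0,\dots,x_n$ on $\mathcal A$.

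A diagonal entry is the probability that a Poisson variable with mean $|x_i|^2/\rho_1^2\ge\ell/8=16k_n$ is at least $8k_n$. By Chebyshev's inequality this is at least $3/4$. Since $t\le\beta^{-1/4}$, an off-diagonal entry has absolute value at most $t^{8k_n}\le\beta^{-2k_n}=n^{-2}$.

The retained matrix, and hence the full correlation matrix, thus has least eigenvalue at least $1/2$. It follows that $\tau^2\ge a_1^2/2\ge a^2/6$. □

PROOF OF THEOREM 1(b). Both losses are invariant under dilation. It therefore suffices to prove that (2.3) has probability at least $1/2$ when $p$ is the random density of Lemma 6.

Draw $Z_0,Z_1,\dots,Z_n$ independently from $p$, and let $\hat q$ be based on $Z_1,\dots,Z_n$. By (7.2), drawing these points from $\pi_\mu$ instead changes the joint law of the field and the points by at most $(n+1)e^{-d/5}=o(1)$ in total variation. We compute probabilities under this second law, in which $Z_i=(x_i,\mu(x_i)+\zeta_i)$ with independent standard normal $x_i$ and $\zeta_i$.

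Let $\mathcal F$ be generated by $Z_i$ and $\mu(x_i)$ for $1\le i\le n$. Let $\mu'$ be a conditionally independent copy of $\mu$ given $\mathcal F$, and put

$$\Delta=a^2d=\varepsilon^2d\,(128k_n)^{-r}.$$

Given $\mathcal F$ and $x_0$, on $\mathcal A$, the difference $\mu(x_0)-\mu'(x_0)$ is centered normal with covariance $2\tau^2I$.

*Hellinger distance.* By Lemma 7, $|\mu(x_0)-\mu'(x_0)|^2\ge\Delta/15$ with probability tending to 1. By Markov's inequality, with probability tending to 1 this holds on a set of $x_0$ of normal measure at least $1/2$. In that case

$$H^2(\pi_\mu,\pi_{\mu'})=2\int\big(1-e^{-|\mu-\mu'|^2/8}\big)\varphi\ge1-e^{-\Delta/120}=:16\delta^2,$$

and $\hat q$ cannot be at distance less than $2\delta$ from both densities. Conditional independence and Jensen's inequality give

$$\Pr\{H(\pi_\mu,\hat q)<2\delta\}^2\le\Pr\{H(\pi_\mu,\pi_{\mu'})<4\delta\}\to0 .$$

Since $\Delta\ge\varepsilon^2d^{1-r}$, (7.2) also gives $\Pr\{H(p,\pi_\mu)>\delta\}\to0$. So $H(p,\hat q)\ge\delta$ with probability tending to 1. This proves the second inequality in (2.3). Because $D\ge H^2$, it also proves the first when $\Delta\le900$.

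*Relative entropy when $\Delta>900$.* Given $\mathcal F$, regard the indicator $1_{\mathcal A}$ as a function of $x_0$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}E\Big[1_{\mathcal A}\sqrt{\hat q(Z_0)/\pi_\mu(Z_0)}\,\Big|\,\mathcal F\Big]&=\int1_{\mathcal A}\sqrt{\hat q}\;E(\sqrt{\pi_\mu}\mid\mathcal F)\\&\le\Big(E\big[1_{\mathcal A}\,e^{-|\mu(x_0)-\mu'(x_0)|^2/8}\mid\mathcal F\big]\Big)^{1/2}\\&\le(1+a^2/12)^{-d_2/4}\le e^{-\Delta/150}.\end{aligned}$$

Hence $\hat q(Z_0)\ge e^{-\Delta/150}\pi_\mu(Z_0)$ has probability at most $e^{-\Delta/300}+o(1)$. By (7.2), the event $p(Z_0)<\pi_\mu(Z_0)/2$ has probability $o(1)$. Returning to sampling from $p$, we conclude that for large $d$

$$\Pr\Big\{\log\frac{p(Z_0)}{\hat q(Z_0)}\le\frac\Delta{150}-1\Big\}\le e^{-3}+o(1)\le\frac1{10}.$$

Thus, with probability at least $4/5$, the function $\log(p/\hat q)$ exceeds $\Delta/150-1$ on a set of $p$-measure at least $1/2$. Its negative part has $p$-integral at most 1. On this event

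$$D(p\|\hat q)\ge\frac\Delta{300}-\frac32\ge\frac\Delta{600}.$$

Both inequalities in (2.3) therefore hold together with probability at least $4/5-o(1)$. □

**8. Verification of the construction.** It remains to prove Lemma 6. We cut the field off where its first two derivatives are large, and then smooth it to control the higher derivatives. In this section $C$ depends at most on $r$.

*Cutoff functions.* For every closed set $\Omega$ in a Euclidean space there is a $C^1$ function $\chi$ with values in $[0,1]$ such that:

- $\chi=0$ on $\Omega$;
- $\chi=1$ at distance at least $\rho$ from $\Omega$;
- $|\nabla\chi|\le6/\rho$, and $\nabla\chi$ is $16/\rho^2$-Lipschitz.

To see this, let $f=\min\{1,2\operatorname{dist}(\cdot,\Omega)/\rho\}$ and

$$\chi(x)=\sup_z\inf_{x'}\big\{f(x')+4|z-x'|^2/\rho^2-8|z-x|^2/\rho^2\big\}.$$

The theorem of Lasry and Lions (1986) states that for bounded, uniformly continuous $f$ this function has a $16/\rho^2$-Lipschitz gradient. The choices $x'=x$ and $z=x$ give the stated values of $\chi$. The gradient bound follows from $0\le\chi\le1$ and the Lipschitz bound. The first two derivatives of $\chi$ vanish almost everywhere on $\Omega$.

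Let $\chi_1$ correspond to $\Omega_1=\{y:|y|\ge7\sqrt d\}$. Let $\chi_2$ correspond to

$$\Omega_2=\Big\{x:\max_{0\le j\le2}\ \sup_{|\theta|\le1}\rho^j|\partial_\theta^j\mu^0(x)|\ge Ka\sqrt d\Big\}.$$

For a large absolute constant $K$ and every fixed $x$,

$$\Pr\{\chi_2(x)\ne1\}\le e^{-d}. \tag{8.1}$$

Indeed, scale so that $a=\rho=1$. For $j\le2$ consider the Gaussian process $\xi\cdot\partial_\theta^j\mu^0(x')$, indexed by $|\xi|\le1$, $|\theta|\le1$ and $|x'-x|\le1$. Its covariances are the inner products of the functions $\xi(\omega\cdot\theta)^je^{i\omega\cdot x'}$ of a standard normal vector $\omega$. So its variances are bounded by an absolute constant, and the standard deviation of an increment is at most an absolute multiple of the Euclidean distance between the indices. By the Sudakov–Fernique inequality its expected supremum is $O(\sqrt d)$. Gaussian concentration then gives (8.1).

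Put $u(y)=\chi_1(y)y$ and $v(x)=\chi_2(x)\mu^0(x)$. Since $\rho\le\sqrt d$, for unit vectors $\theta$ and $0\le j\le2$ we have almost everywhere

$$|\partial_\theta^ju|\le C\sqrt d\,\rho^{-j},\qquad|\partial_\theta^jv|\le Ca\sqrt d\,\rho^{-j}. \tag{8.2}$$

Let $\bar u=u*\varphi_s$ and $\bar v=v*\varphi_s$, and define

$$\tilde F(x,y)=\bar u(y)\cdot\bar v(x)-\tfrac12|\bar v(x)|^2,\qquad p=\frac{e^{\tilde F}\varphi}{\int e^{\tilde F}\varphi}.$$

For comparison, $\pi_\mu=e^F\varphi$ with $F(x,y)=y\cdot\mu(x)-\frac12|\mu(x)|^2$.

*Smoothness and convexity.* For a bounded vector-valued function $f$, the identity $\nabla^i(f*\varphi_s)(x)=s^{-i}E[f(x+B_s)\otimes\mathrm{He}_i(B_s;s)]$ and (4.1) give

$$|\nabla^i(f*\varphi_s)|\le\sqrt{i!}\;\ell^{i/2}\sup|f|. \tag{8.3}$$

By (8.2), the Hessian of $\Phi(x,y)=u(y)\cdot v(x)$ has operator norm at most $Cad/\rho^2=Ca\ell$. Now $\bar u\cdot\bar v=\Phi*\varphi_s$. Applying (8.3) to $f=\partial_\theta\nabla\Phi$ shows that

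$$\|\nabla^j(\bar u\cdot\bar v)\|_*\le Ca\ell^{j/2},\qquad2\le j\le r .$$

The same argument applies when $u$ is replaced by a constant vector of length $O(\sqrt d)$. This bounds the term $\sum_l\bar v_l\nabla^j\bar v_l$ in the Leibniz expansion of $\nabla^j|\bar v|^2$.

After contraction with a unit vector $\theta$, each remaining term of that expansion has the form

$$\sum_l\partial_\theta\nabla^{i-1}\bar v_l\otimes\nabla^{j-i}\bar v_l,\qquad1\le i<j. \tag{8.4}$$

By (8.2), $v$ is $Ca\sqrt\ell$-Lipschitz. Hence (8.3) gives, for every vector $\xi$,

$$|\partial_\theta\nabla^{i-1}\bar v|\le Ca\ell^{i/2},\qquad|\nabla^{j-i}(\xi\cdot\bar v)|\le Ca\ell^{(j-i)/2}|\xi| .$$

So (8.4) has norm at most $Ca^2\ell^{j/2}$. Altogether, by (7.1),

$$\|\nabla^j\tilde F\|_*\le Ca\ell^{j/2}\le C\varepsilon=:\gamma,\qquad2\le j\le r .$$

Let $V=-\log p$. The function $w\mapsto V(w/\sqrt{1-\gamma})$ has Hessian between $I$ and $\{(1+\gamma)/(1-\gamma)\}I$. Its derivatives of orders $3\le j\le r$ have $\|\cdot\|_*$ norm at most $\gamma(1-\gamma)^{-j/2}$. For small $\varepsilon$, the corresponding dilation of $p$ therefore lies in $\mathcal C_r(L)$.

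*Closeness to $\pi_\mu$.* By (8.2), $|\tilde F|\le Cad$, which is at most $d/100$ for small $\varepsilon$. The inequality $|e^{\tilde F}-e^F|\le(e^{\tilde F}+e^F)|\tilde F-F|$ then gives

$$\int|p-\pi_\mu|\le2\int|e^{\tilde F}-e^F|\varphi\le2e^{d/100}\int|\tilde F-F|(\varphi+\pi_\mu). \tag{8.5}$$

Let $(x,y)$ be drawn from either $\varphi$ or $\pi_\mu$, and average over the field as well. In both cases $x$ is independent of the field, and $y$ is marginally centered normal with covariance at most $2I$.

Let $x'$ and $y'$ be obtained by adding independent noise with density $\varphi_s$. Then $y'$ has covariance at most $3I$, so

$$\Pr\{\chi_1(y')\ne1\}\le\Pr\{|y'|>6\sqrt d\}\le e^{-d}.$$

By (8.1) and the inequalities of Jensen and Cauchy–Schwarz,

$$E|\bar u(y)-y|^2\le E\big[|y'|^2;\,\chi_1(y')\ne1\big]\le Cde^{-d/2},$$

$$E|\bar v(x)-\mu(x)|^2\le E\big[|\mu^0(x')|^2;\,\chi_2(x')\ne1\big]\le Cde^{-d/2}.$$

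Finally,

$$\tilde F-F=(\bar u-y)\cdot\bar v+\big(y-\tfrac12(\bar v+\mu)\big)\cdot(\bar v-\mu),$$

and each of $y$, $\bar v(x)$ and $\mu(x)$ has mean square at most $Cd$. Thus $E|\tilde F-F|\le Cde^{-d/4}$ in both cases. Substitution in (8.5) gives (7.2) for large $d$, and Lemma 6 is proved. □

**9. Example.** Let $M$ be a matrix with rows $b_l\in\mathbb R^d$ and operator norm at most 1. Let $\psi_l$ be convex $C^r$ functions on the line whose derivatives of orders $2,\dots,r$ are bounded by $L-1$. Consider

$$V(x)=\tfrac12|x|^2+\sum_l\psi_l(b_l\cdot x)+\text{constant}.$$

This form includes product densities, lattice fields with suitably scaled convex interactions between neighbors, and logistic regression posteriors with a standard normal prior and design matrix $M$.

For $2\le j\le r$ and a unit vector $\theta$, the contraction with $\theta$ of the $j$th derivative of the sum is

$$(M^{\mathsf T})^{\otimes(j-1)}\sum_l\psi_l^{(j)}(b_l\cdot x)\,(b_l\cdot\theta)\,e_l^{\otimes(j-1)} .$$

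Its norm is at most $(L-1)|M\theta|\le L-1$. So $e^{-V}$ belongs to $\mathcal C_r(L)$, whatever the dimension and the number of terms. The bound (2.2) applies to this density and to its invertible affine images, without knowledge of $M$ or of the functions $\psi_l$.
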